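# SHARP COVERAGE–INFORMATION CERTIFICATES FOR SOFT-Q CURRICULA: OPTIMAL CONSTANTS AND A SQUARE-ROOT HORIZON LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A soft-Q program generator can be audited through its Bellman residual $r$. A recent certificate for self-play curricula charges $\tanh(Lr/(\alpha_{\min}(1-\gamma)))$ both for the error in the program law and for lost information. We determine the correct charges under the same hypotheses. The KL divergence between the implemented and ideal laws, in either direction, is at most $t^2/2$, where $t=\sqrt{F_L}\,r/\alpha_{\min}$. The explicit constant $F_L\asymp L\min\{L,(1-\gamma)^{-1}\}$ is best possible for every horizon and discount. The worst-case total variation has order $\min\{1,t\}$ and converges to $2\Phi(t/2)-1$ at long horizons. Every set of programs receives a probability floor, whose constant is optimal when the temperature is uniform. The information penalty stays bounded as the horizon grows. Its constant is exact at short and long horizons and within four percent in between.

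## 1 INTRODUCTION

A self-play generator should keep valid programs reachable and should propose tasks from which its solver can learn. Anonymous (2027), abbreviated ECV below, formulates both goals as discounted KL-regularized control on a prefix tree. Its main result, Theorem 4.12, gives a support floor, a total variation (TV) bound, and an information bound for one soft-Q table. The last two share a residual penalty proportional to $L/(1-\gamma)$. With that penalty, the information bound is nonpositive in every configuration that ECV tests.

We ask what a residual of size $r$ actually certifies. Theorem 4.1 gives new coverage, tracking, and information guarantees, including for state-dependent temperatures. Theorem 4.2 gives matching constructions. With $S_L=\sum_{j<L}\gamma^j$, the coefficients of $r/\alpha_{\min}$ compare as follows.

| Quantity | ECV, Theorem 4.12 | This paper |
|---|---|---|
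| TV between program laws | $L/(1-\gamma)$ | $\sqrt{F_L}/2\le\sqrt{LS_L}/2$ |
| Information loss divided by $I_{\max}$ | $L/(1-\gamma)$ | $C_L\le S_L/2$ |

**Coverage and tracking.** The Bellman equation links the value errors at successive tokens, so their worst cases cannot simply be added. Two entropy inequalities use this link and recover the optimal constant for residuals of any size. The extremal generator is a two-state Markov chain.

**Information.** The information functional is discounted, while the program law is not. Passing through TV therefore introduces an unnecessary dependence on $L$. We instead differentiate the functional along a path of rewards.

## 2 RELATED WORK

**Regularized control.** The model, the comparator, and the ideal information bound (3) come from ECV; the soft Bellman formalism is that of Geist et al. (2019). Liu (2026a) saves a horizon factor in regularized suboptimality by summing action variances as a martingale. That argument, like our Lemma A.5, descends from the total-variance method of Azar et al. (2013). Liu (2026b) treats an approximate table as the exact solution for a perturbed reward, as we do. The formula for the trajectory score as a sum of advantages is also known; see Schlaginhaufen & Kamgarpour (2026).

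**Coverage of path events.** The closest coverage theorem is due to Liu (2026b), for constant temperature $\alpha$, rewards in $[0,1]$, and $H=1/(1-\gamma)$. An event of the geometrically killed path with probability $p$ under the optimum has reference probability at least $e^{-2.75H/\alpha}p^{1+6H/\alpha}$. That result allows stochastic transitions. For complete programs, however, undoing the killing costs an exponent linear in their length. We control the unkilled law at the scale $r\sqrt L$. Our example for Theorem 4.2(e) is similar in form to Liu's chain.

**Sensitivity and concentration.** At $L=1$, our divergence bounds reduce to the bounded-range analysis of the exponential mechanism (Cesar & Rogers, 2021). Integrating a square-root divergence bound parallels group privacy (Bun & Steinke, 2016), and Gaussian limits of likelihood ratios appear in Dong et al. (2022). Two-state chains are known extremizers in Hoeffding inequalities for reversible Markov chains (León & Perron, 2004). Our processes are history-dependent and have no assumed spectral gap.

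## 3 FORMAL MODEL

### 3.1 Program paths and soft-Q tables

**Definition 3.1 (Tree and laws).** Fix one round of ECV's model. A finite prefix tree has root $s_0$, and each path ends after $1\le\tau\le L$ actions. Action $a$ at $s$ leads deterministically to $s^+$. The set $\Omega$ of terminal paths includes completed and truncated programs. A policy $\pi$ induces a law $\mu_\pi$ on $\Omega$. The reference $\pi_{\rm ref}$ is positive on legal actions, $0<\gamma<1$, and $0<\alpha_{\min}\le\alpha(s)\le\alpha_{\max}$.

**Definition 3.2 (Table and residual).** For an edge reward $R$ and any real table $q$, put
$$V_q(s)=\alpha(s)\log\sum_a\pi_{\rm ref}(a\mid s)e^{q(s,a)/\alpha(s)},\qquad \pi_q(a\mid s)=\pi_{\rm ref}(a\mid s)e^{(q(s,a)-V_q(s))/\alpha(s)},$$
with $V_q=0$ at leaves. The residual is
$$d(s,a)=q(s,a)-R(s,a)-\gamma V_q(s^+).\tag{1}$$
The unique table $q^\star$ with zero residual gives the policy $\pi^\star$ maximizing
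$$J(\pi)=\mathbb E_\pi\sum_{h<\tau}\gamma^h\big[R(s_h,a_h)-\alpha(s_h)\mathrm{KL}(\pi(\cdot\mid s_h)\|\pi_{\rm ref}(\cdot\mid s_h))\big].$$
Write $\mu_q$ and $\mu^\star$ for the laws of $\pi_q$ and $\pi^\star$. We do not require $q$ to be projected.

### 3.2 Information value

**Definition 3.3 (Scores and comparator).** A program $u$ has information gain $I(u)\in[0,I_{\max}]$, where $I_{\max}>0$, and an estimate satisfying $|\widetilde I(u)-I(u)|\le\delta(u)$. The reward is $R^{\rm other}+\lambda_I\widetilde I$, paid on the last edge, with $\lambda_I>0$. Set
$$\mathcal D(\pi)=\mathbb E_\pi[\gamma^{\tau-1}I],\qquad \mathcal E(\pi)=\mathbb E_\pi[\gamma^{\tau-1}\delta].\tag{2}$$
Let $J_0$ be $J$ without the information reward, let $\pi^0$ maximize it, and let $\mathfrak G=J_0(\pi^0)-J_0(\pi^\star)\ge0$.

Expanding $J(\pi^\star)\ge J(\pi^0)$ and bounding both estimation errors gives ECV's ideal bound:
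$$\mathcal D(\pi^\star)\ge B^\star:=\mathcal D(\pi^0)+\mathfrak G/\lambda_I-\mathcal E(\pi^\star)-\mathcal E(\pi^0).\tag{3}$$
For $\|d\|_\infty\le r$ and $\varepsilon=\tanh(Lr/(\alpha_{\min}(1-\gamma)))$, ECV proves $\mathrm{TV}(\mu_q,\mu^\star)\le\varepsilon$ and $\mathcal D(\pi_q)\ge B^\star-I_{\max}\varepsilon$.

### 3.3 Two horizon constants

**Definition 3.4.** Let $S_n=\sum_{j<n}\gamma^j$ and $w_0=0$. For $1\le h\le L$ and $0\le h<L$, respectively, put
$$w_h=\min\Big\{S_{L-h},\frac{\gamma}{1-\gamma^2}\Big\},\qquad x_h=1+\gamma w_{h+1}=\min\Big\{S_{L-h},\frac1{1-\gamma^2}\Big\}.$$
Define
$$F_L=\sum_{h<L}(x_h^2-w_h^2),\qquad C_L=\max_{\gamma^L\le y\le\gamma}\frac{y(2-\gamma^L-y)}{4\gamma(1-\gamma)}.\tag{4}$$

**Lemma 3.5 (Size of the constants).** *We have $LS_L/4\le F_L\le LS_L$ and $(1+S_L)/4\le C_L\le S_L/2$. For fixed $\gamma$, $F_L/L\to1/(1-\gamma^2)$.*

Full proof: Section A.1.

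## 4 CORE THEOREMS AND PROOF SKETCHES

Throughout, $\Phi$ is the standard normal distribution function, and
$$t=\frac{\sqrt{F_L}\,r}{\alpha_{\min}},\qquad \zeta=2S_Lr\Big(\frac1{\alpha_{\min}}-\frac1{\alpha_{\max}}\Big).$$
At constant temperature, $\zeta=0$.

### 4.1 One residual, three guarantees

**Theorem 4.1 (Sharp coverage–information certificate).** *Let $q$ be any table with $\|d\|_\infty\le r$.*

*(i) Coverage of every set. For every law $\nu$ on $\Omega$,*
$$\sqrt{2\,\mathrm{KL}(\nu\|\mu_q)}\le e^{\zeta}\Big(\sqrt{2\,\mathrm{KL}(\nu\|\mu^\star)}+t\Big).\tag{5}$$
*Consequently, every nonempty $E\subseteq\Omega$ satisfies*
$$\mu_q(E)\ge\exp\Big\{-\frac{e^{2\zeta}}2\Big(\sqrt{2\log(1/\mu^\star(E))}+t\Big)^2\Big\}.\tag{6}$$
*Both statements also hold with $\mu_q$ and $\mu^\star$ exchanged.*

*(ii) Tracking of the program law.*
$$\max\{\mathrm{KL}(\mu_q\|\mu^\star),\mathrm{KL}(\mu^\star\|\mu_q)\}\le t^2/2,\qquad \mathrm{TV}(\mu_q,\mu^\star)\le t/2.\tag{7}$$

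*(iii) Information retention. We have $|\mathcal D(\pi_q)-\mathcal D(\pi^\star)|\le I_{\max}C_Lr/\alpha_{\min}$, and hence*
$$\mathcal D(\pi_q)\ge B^\star-I_{\max}C_Lr/\alpha_{\min}.\tag{8}$$
*A second bound, stronger when information values are small, is*
$$\Big|\arcsin\sqrt{\mathcal D(\pi_q)/I_{\max}}-\arcsin\sqrt{\mathcal D(\pi^\star)/I_{\max}}\Big|\le\frac{S_Lr}{2\alpha_{\min}}.\tag{9}$$

*Proof idea.* Join $\pi^\star$ to $\pi_q$ by the optimal policies for $R+\theta d$. At constant temperature, the score along this path is sub-Gaussian with variance proxy $t^2$. Integrating, with a correction for varying temperature, gives (i). Part (ii) telescopes a centered log-moment functional across depths. Part (iii) bounds a covariance by the variance of a combined information and residual reward. Full proofs: Sections A.3–A.5.

### 4.2 Matching constructions

Fix $\gamma$ and $\alpha_{\min}$. Let $\Theta_L(r)$ be the supremum of $\mathrm{TV}(\mu_q,\mu^\star)$ over all instances of Section 3 with horizon $L$, temperatures at least $\alpha_{\min}$, and residual at most $r$.

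**Theorem 4.2 (Optimality).**

*(a) For every $L$ and $\gamma$, there are constant-temperature instances for which both divergences in (7) equal $(1+o(1))t^2/2$ as $r\to0$.*

*(b) For all $L,\gamma,r$,*
$$\max\Big\{\frac{\min\{1,t\}}{10},\;1-e^{-(t/4)\tanh(t/2)}\Big\}\le\Theta_L(r)\le\min\{1,t/2\}.$$

*(c) For fixed $\gamma$ and $t>0$,*
$$\lim_{L\to\infty}\Theta_L\big(t\alpha_{\min}/\sqrt{F_L}\big)=2\Phi(t/2)-1.$$
*Moreover, (6) is false with $t$ replaced by $ct$ for any fixed $0\le c<1$, even when $\zeta=0$.*

*(d) The smallest constant that can replace $C_L$ in (8) equals $C_L$ if $\gamma^L\ge2/3$ or $\gamma^L\le2(1-\gamma)$. Otherwise it is at least $4\gamma(1+\gamma)^{-2}C_L\ge\frac{24}{25}C_L$.*

*(e) For any $\alpha_{\min}<\alpha_{\max}$, there are $L$, $\gamma$, and an instance violating (6) with $\zeta$ replaced by $\zeta/23$.*

*Proof idea.* A two-state chain has action errors $\pm rx_h$ and value errors $\pm rw_h$. It proves the lower bounds in (a)–(c). A Lindeberg argument shows that no other tree has larger limiting TV. A two-branch tree proves (d), and alternating temperatures prove (e). Full proof: Section A.6.

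### 4.3 Consequences

**Expanding horizons.** For fixed $\gamma$ and $\alpha_{\min}$, the worst-case law error vanishes if and only if $r\sqrt L\to0$. ECV's bound requires $rL\to0$. The information penalty vanishes whenever $r\to0$, however fast the horizon grows.

**A floor without the projection box.** Suppose the temperature is a constant $\alpha$ and terminal rewards satisfy $|R|\le R_{\max}$. Then $|V_{q^\star}|\le R_{\max}$, and telescoping along a program $u$ of length $\ell$ gives
$$\alpha\log\frac{\mu^\star(u)}{\mu_{\pi_{\rm ref}}(u)}=R(u)-V_{q^\star}(s_0)-(1-\gamma)\sum_{h=1}^{\ell-1}V_{q^\star}(s_h)\ge-R_{\max}[2+(1-\gamma)(\ell-1)].$$
Substitution into (6) gives a floor that involves neither the ideal policy nor a projection width.

**Rényi divergences.** At constant temperature, $D_p(\mu_q\|\mu^\star)\le pt^2/2$ for every $p>1$, and likewise in reverse. This follows from (5), the variational formula $D_p(P\|Q)=\max_\nu\{\mathrm{KL}(\nu\|Q)-\frac p{p-1}\mathrm{KL}(\nu\|P)\}$, and $(y+t)^2\le\frac p{p-1}y^2+pt^2$.

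## 5 FINITE-MODEL COMPARISONS

The following are the coefficients of $r/\alpha_{\min}$ at ECV's discount $\gamma=0.95$. They are evaluations of formulas, not experiments.

| $L$ | ECV: $L/(1-\gamma)$ | TV: $\sqrt{F_L}/2$ | Information: $C_L$ |
|---|---|---|---|
| 6 | 120 | 2.65 | 2.05 |
| 100 | 2,000 | 15.7 | 5.22 |
| 1,000 | 20,000 | 50.5 | 5.25 |

Both new coefficients are always at most half of ECV's. Since $\tanh b>b/2$ when $0<\tanh b\le0.95$, our TV and information bounds are strictly better whenever $0<\varepsilon\le0.95$.

ECV's two-query example (its Section H) has $L=2$, $\alpha=0.4$, $r=0.03$, $I_{\max}=\log2$, and $B^\star\approx0.324$. Its residual-composed bound is $-0.366$. From the same inputs, (8) gives $+0.276$.

## 6 LIMITATIONS

Optimality is in the worst case, among bounds that see the table only through its sup-norm residual. ECV's realized-row floor and direct certificates use more information and can be stronger on a given instance. The factor $e^\zeta$ is matched only to first order and up to a constant in the exponent. We assume deterministic transitions and have not evaluated the bounds on ECV's experimental records.

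## 7 CONCLUSION

At a fixed discount, a residual $r$ moves the program law on the scale $r\sqrt L$ and moves the information value on the scale $r$. Treating the two separately gives a certificate with optimal dependence on the horizon, the discount, and the minimum temperature.

## REFERENCES

Anonymous. Endogenous curricula for verifiable self-play: Projected soft-Q coverage–information certificates. Submitted to ICLR, 2027.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

M. Cesar and R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. In *ALT*, 2021.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.

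M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. In *ICML*, 2019.

C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability*, 2004.

A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026a.

A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026b.

A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

## A COMPLETE PROOFS

Assume $r>0$. Dividing rewards, tables, and temperatures by $\alpha_{\min}$ changes no policy, so we take $\alpha_{\min}=1$. Let $\mathcal F_h$ be generated by the first $h$ actions. Quantities indexed by depth are zero after termination.

We use two standard facts: Pinsker's inequality $\mathrm{KL}(P\|Q)\ge\frac12\|P-Q\|_1^2$, and the entropy inequality
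$$\mathbb E_\nu Y\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^Y.\tag{10}$$

### A.1 Proof of Lemma 3.5 and a one-step bound

Since $w_0=w_L=0$, we also have $F_L=\sum_{h<L}(x_h^2-w_{h+1}^2)$. With $w=w_{h+1}$, the summand is $1+2\gamma w-(1-\gamma^2)w^2$. It lies between $x_h$ and $1/(1-\gamma^2)$, and equals the latter when $w=\gamma/(1-\gamma^2)$. For fixed $\gamma$, this happens at all but boundedly many depths, which proves the limit.

Summing $x_h\ge S_{L-h}/2\ge(L-h)S_L/(2L)$ gives $F_L\ge LS_L/4$. If $S_L\ge1/(1-\gamma^2)$, the termwise bound gives $F_L\le LS_L$. Otherwise $w_h=x_h$ for $1\le h<L$, and $F_L=S_L^2\le LS_L$.

Next, $C_L=\frac14\max_y j(y)k(y)$, where
$$j(y)=y/\gamma,\qquad k(y)=\frac{2-\gamma^L-y}{1-\gamma},\qquad\text{so}\quad j(\gamma^m)=\gamma^{m-1},\quad k(\gamma^m)=S_m+S_L.\tag{11}$$
Taking $y=\gamma$ gives the lower bound on $C_L$. The upper bound follows from $j\le1$ and $k\le2S_L$. □

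Call sequences $(Q_h)_{h<L}$ and $(W_h)_{h\le L}$ *admissible* if $|Q_h-\gamma W_{h+1}|\le r$ and $|W_h|\le rS_{L-h}$. In particular, $W_L=0$ and $|Q_h|\le rS_{L-h}$.

**Lemma A.1 (One-step bound).** *Put $\beta_h=w_{h+1}/x_h\in[0,\gamma]$ and $M_h=rx_h(1-\beta_h^2)$. Admissible sequences satisfy*
$$|Q_h-\beta_hW_{h+1}|\le M_h,\qquad \sum_{h<L}(Q_h^2-W_h^2)\le\sum_{h<L}\frac{M_h^2}{1-\beta_h^2}=t^2.$$

*Proof.* Either $\beta_h=\gamma$ or $w_{h+1}=S_{L-h-1}$. In both cases,
$$|Q_h-\beta_hW_{h+1}|\le r+(\gamma-\beta_h)rw_{h+1}=M_h.$$
Cauchy–Schwarz gives $Q_h^2\le(M_h+\beta_h|W_{h+1}|)^2\le M_h^2/(1-\beta_h^2)+W_{h+1}^2$. Sum over $h$, using $W_L=0$ and $M_h^2/(1-\beta_h^2)=r^2(x_h^2-w_{h+1}^2)$. □

### A.2 Value errors and reward interpolation

Along a path, put $e_h=(q-q^\star)(s_h,a_h)$ and $v_h=(V_q-V_{q^\star})(s_h)$. By (1), $e_h=d(s_h,a_h)+\gamma v_{h+1}$. The soft value is nonexpansive in sup norm, so backward induction shows that $(e_h),(v_h)$ are admissible. Also,
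$$\xi_h:=\log\frac{\pi_q(a_h\mid s_h)}{\pi^\star(a_h\mid s_h)}=\frac{e_h-v_h}{\alpha(s_h)}.\tag{12}$$

For a policy $\pi$ and an edge reward $g$, define the unregularized values
$$Q^g(s,a)=g(s,a)+\gamma W^g(s^+),\qquad W^g(s)=\sum_a\pi(a\mid s)Q^g(s,a),$$
with $W^g=0$ at leaves. The advantages $A_h^g=Q_h^g-W_h^g$ are martingale differences under $\pi$ and are linear in $g$. For $g=d$, the value sequences are admissible.

Let $q_\theta$ be the fixed point for reward $R+\theta d$, with policy $\pi_\theta$ and law $\mu_\theta$. Then $q_0=q^\star$ and $q_1=q$. Backward induction shows that $q_\theta$ is smooth in $\theta$. Differentiating its Bellman equation gives $\partial_\theta q_\theta=Q^d$ and $\partial_\theta V_{q_\theta}=W^d$, both evaluated under $\pi_\theta$. Hence
$$\partial_\theta\log\mu_\theta=\sum_{h<\tau}A_h^d/\alpha(s_h).\tag{13}$$

### A.3 Proof of Theorem 4.1(i)

In the next two lemmas, $\pi$ has full support, $\mu=\mu_\pi$, and we omit the superscript $d$.

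**Lemma A.2 (Sub-Gaussian sum of advantages).** *For all real $\lambda$, $\log\mathbb E_\mu\exp(\lambda\sum_hA_h)\le\lambda^2t^2/2$.*

*Proof.* **Step 1: successive tilts.** Put $X_h=Q_h-W_{h+1}$, so that $\sum_hA_h=\sum_hX_h-W_0$. Let $P_h$ have $\mu$-density proportional to $\exp(\lambda\sum_{i<h}X_i)$, with expectation $\mathbb E_h$. This density is $\mathcal F_h$-measurable, so $\mathbb E_hQ_h=\mathbb E_hW_h$. Write
$$\Delta_h=\mathbb E_{h+1}-\mathbb E_h,\qquad K_h^+=\mathrm{KL}(P_{h+1}\|P_h),\qquad K_h^-=\mathrm{KL}(P_h\|P_{h+1}).$$
Since $P_{h+1}\propto e^{\lambda X_h}P_h$,
$$\log\mathbb E_he^{\lambda X_h}=\lambda\mathbb E_{h+1}X_h-K_h^+,\qquad \lambda\Delta_hX_h=K_h^++K_h^-.$$
The left sides of the first identity sum to $\log\mathbb E_\mu e^{\lambda\sum X_h}$. Moreover, $W_0+\sum_h\mathbb E_{h+1}W_{h+1}=\sum_h\mathbb E_hQ_h$. Therefore
$$\log\mathbb E_\mu e^{\lambda\sum_hA_h}=\sum_{h<L}(\lambda\Delta_hQ_h-K_h^+).$$

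**Step 2: one summand.** Let $z=\|P_{h+1}-P_h\|_1$. The identity $(1-\beta_h)Q_h=(Q_h-\beta_hW_{h+1})-\beta_hX_h$, Lemma A.1, and Pinsker's inequality in both directions give
$$\begin{aligned}(1-\beta_h)(\lambda\Delta_hQ_h-K_h^+)&=\lambda\Delta_h(Q_h-\beta_hW_{h+1})-K_h^+-\beta_hK_h^-\\&\le|\lambda|M_hz-\frac{1+\beta_h}2z^2\le\frac{\lambda^2M_h^2}{2(1+\beta_h)}.\end{aligned}$$
Divide by $1-\beta_h$ and sum. □

**Lemma A.3 (Absolute drift under another law).** *Let $K=\mathrm{KL}(\nu\|\mu)$ and $b=rS_L$. Then*
$$B:=\sum_h\mathbb E_\nu\big|\mathbb E_\nu[A_h\mid\mathcal F_h]\big|\le t\sqrt{2K}+8bK.$$

*Proof.* Since $A_h^2=Q_h^2-W_h^2-2W_hA_h$, Lemma A.1 gives $\mathbb E_\nu\sum A_h^2\le t^2+2bB$.

Let $\epsilon_h\in\{\pm1\}$ be an $\mathcal F_h$-measurable sign of $\mathbb E_\nu[A_h\mid\mathcal F_h]$. For $0<\lambda<1/(3b)$, the product $\prod_h(1+\lambda\epsilon_hA_h)$ has $\mu$-mean one, and it is positive because $|A_h|\le2b$. Apply (10) to its logarithm. Using $\log(1+y)\ge y-y^2/(2(1-|y|))$ for $|y|<1$, we obtain
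$$K\ge\lambda B-\frac{\lambda^2(t^2+2bB)}{2(1-2b\lambda)}.$$
With $z=\lambda/(1-3b\lambda)\in(0,\infty)$, this rearranges to $B\le K/z+4bK+z(3b^2K+t^2/2)$. Taking the infimum over $z$ gives
$$B\le4bK+\sqrt{12b^2K^2+2t^2K}\le8bK+t\sqrt{2K}.\qquad\square$$

*Proof of part (i).* Put $K(\theta)=\mathrm{KL}(\nu\|\mu_\theta)$. Lemma A.2 and (10), optimized over $\lambda$, give $|\mathbb E_\nu\sum A_h|\le t\sqrt{2K}$.

Let $\eta=(1-1/\alpha_{\max})/2$, so that $|1/\alpha(s)-(1-\eta)|\le\eta$. By (13) and Lemma A.3,
$$|K'|\le(1-\eta)t\sqrt{2K}+\eta\big(t\sqrt{2K}+8rS_LK\big)=t\sqrt{2K}+2\zeta K.$$
For $\epsilon>0$, the function $y=\sqrt{2K+\epsilon}$ therefore satisfies $|y'|\le t+\zeta y$. Gronwall's inequality gives $y(1)\le e^\zeta(y(0)+t)$, and the same with the endpoints exchanged. Letting $\epsilon\downarrow0$ proves (5).

For (6), take $\nu=\mu^\star(\cdot\mid E)$. Then $\mathrm{KL}(\nu\|\mu^\star)=\log(1/\mu^\star(E))$ and $\mathrm{KL}(\nu\|\mu_q)\ge\log(1/\mu_q(E))$. □

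### A.4 Proof of Theorem 4.1(ii)

On a finite probability space with law $P$, define $N(Y)=\mathbb EY+\log\mathbb Ee^{-Y}$.

**Lemma A.4 (Contraction with a bounded perturbation).** *If $|Z|\le M$ and $0\le\beta<1$, then, whatever the dependence between $Y$ and $Z$,*
$$N(\beta Y+Z)-N(Y)\le\frac{M^2}{2(1-\beta^2)}.$$

*Proof.* By continuity, assume $\beta>0$. Put $c=\beta/(1-\beta^2)$ and $Y_p=pY+c(1/p-p)Z$ for $p\in[\beta,1]$. Then
$$Y_1=Y,\qquad Y_\beta=\beta Y+Z,\qquad \partial_pY_p=Y_p/p-2cZ/p^2.$$
Let $P_p\propto e^{-Y_p}P$, with expectation $\mathbb E_p$, and let $z=\|P-P_p\|_1$. By Pinsker's inequality,
$$(\mathbb E-\mathbb E_p)Y_p=\mathrm{KL}(P\|P_p)+\mathrm{KL}(P_p\|P)\ge z^2.$$
Since $\partial_pN(Y_p)=(\mathbb E-\mathbb E_p)\partial_pY_p$,
$$-\partial_pN(Y_p)\le\frac{2cMz}{p^2}-\frac{z^2}p\le\frac{c^2M^2}{p^3}.$$
The integral of the last expression over $[\beta,1]$ is $M^2/(2(1-\beta^2))$. □

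*Proof of part (ii).* Work under $\mu_q$. By (12), $\mathbb E[\xi_h\mid\mathcal F_h]$ is a KL divergence and is nonnegative. As $\alpha(s_h)\ge1$,
$$\mathrm{KL}(\mu_q\|\mu^\star)=\sum_h\mathbb E\xi_h\le\sum_h\mathbb E(e_h-v_h).$$
We also have $\mathbb E[e^{-\xi_h}\mid\mathcal F_h]=1$. Jensen's inequality for the power $\alpha(s_h)$ gives $\mathbb E[e^{-(e_h-v_h)}\mid\mathcal F_h]\ge1$. Thus $\mathbb Ee^{-e_h}\ge\mathbb Ee^{-v_h}$, which is equivalent to $\mathbb E(e_h-v_h)\le N(e_h)-N(v_h)$.

Both $v_0$ and $v_L$ are constants, so $N(v_0)=N(v_L)=0$. Lemmas A.1 and A.4 now yield
$$\mathrm{KL}(\mu_q\|\mu^\star)\le\sum_{h<L}[N(e_h)-N(v_{h+1})]\le\sum_{h<L}\frac{M_h^2}{2(1-\beta_h^2)}=\frac{t^2}2.$$
For the reverse divergence, work under $\mu^\star$ with $(-e_h,-v_h)$. Pinsker's inequality gives the TV bound. □

### A.5 Proof of Theorem 4.1(iii)

**Lemma A.5 (Discounted variance).** *Let $[l_n,u_n]$, $1\le n\le L$, be intervals of nondecreasing length. Suppose that on each edge leaving depth $L-n$, we have $g\in[l_n,u_n]$ if the edge is terminal, and $g+\gamma[l_{n-1},u_{n-1}]\subseteq[l_n,u_n]$ otherwise. Then, for every policy,*
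$$\mathbb E\sum_h\gamma^h(A_h^g)^2\le(u_L-W_0^g)(W_0^g-l_L).$$

*Proof.* By induction, $Q^g$ and $W^g$ lie in $[l_n,u_n]$ at nonterminal states of depth $L-n$. Put $\psi_n(y)=(u_n-y)(y-l_n)$. The conditional variance at such a state is $\psi_n(W^g)-\mathbb E[\psi_n(Q^g)\mid s]$.

On a terminal edge, $\psi_n(Q^g)\ge0$. On any other edge, each factor of $\psi_n(Q^g)$ is at least $\gamma$ times the corresponding factor of $\psi_{n-1}(W^g(s^+))$. The factors sum to the interval length, so at least one of them is no smaller than its counterpart. Hence $\psi_n(Q^g)\ge\gamma\psi_{n-1}(W^g(s^+))$. Multiply the variance bounds by $\gamma^h$, take expectations, and telescope. □

*Proof of part (iii).* **Step 1: the derivative.** Let $f=I/I_{\max}$ on terminal edges and $f=0$ elsewhere, and let $\hat d=d/r$. Pathwise, $\gamma^{\tau-1}I/I_{\max}=W_0^f+\sum_h\gamma^hA_h^f$. Put $p(\theta)=\mathcal D(\pi_\theta)/I_{\max}$. Equation (13) and orthogonality of martingale differences give
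$$p'(\theta)=r\,\mathbb E_{\pi_\theta}\sum_{h<\tau}\gamma^hA_h^fA_h^{\hat d}/\alpha(s_h).\tag{14}$$

**Step 2: the arcsine bound.** Apply Lemma A.5 to $f$ with intervals $[0,1]$ and to $\hat d$ with intervals $[-S_n,S_n]$. Cauchy–Schwarz gives $|p'|\le rS_L\sqrt{p(1-p)}$. If $p$ ever equals $0$ or $1$, it is constant by full support. Otherwise integration proves (9).

**Step 3: the linear bound.** Let $y_*$ maximize $jk$ in (11) on $[\gamma^L,\gamma]$, and put $c=k(y_*)/j(y_*)>0$. The affine function $k+cj$ has slope $(jk)'(y_*)/j(y_*)$. By first-order optimality, it is also maximized on this interval at $y_*$, with value $2k(y_*)$.

For either sign, $g=cf\pm\hat d$ satisfies Lemma A.5 with
$$l_n=-S_n,\qquad u_n=\max_{1\le m\le n}(S_m+c\gamma^{m-1}).$$
By (11), $u_L-l_L\le2k(y_*)$. Hence $\mathbb E\sum\gamma^h(A_h^g)^2\le k(y_*)^2$. Since $\pm A_h^fA_h^{\hat d}/\alpha(s_h)\le(A_h^g)^2/(4c)$, equation (14) yields
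$$|p'|\le r\,k(y_*)^2/(4c)=rC_L.$$
Integrate over $\theta\in[0,1]$ and apply (3). □

### A.6 Proof of Theorem 4.2

**The two-state chain.** Take temperature one, zero reward, and paths of length $L$ with actions $\pm1$. Thus $q^\star=0$ and $\pi^\star=\pi_{\rm ref}$. Set $a_{-1}=1$ and define the reference at depth $h$ by
$$\sum_{a=\pm1}\pi_{\rm ref}(a\mid s_h)e^{rx_ha}=e^{rw_ha_{h-1}}.$$
This has a unique solution because $w_h\le x_h$. If $w_h=x_h$, only $a_{h-1}$ is declared legal.

Put $q(s_h,a)=rx_ha$. Then $v_h=rw_ha_{h-1}$ and $d(s_h,a)=ra$. On every path,
$$\sum_h(e_h^2-v_h^2)=t^2.\tag{15}$$
Since $\sum_a\pi_q(a\mid s_h)e^{-rx_ha}=e^{-rw_ha_{h-1}}$, flipping all signs exchanges $\mu_q$ and $\mu^\star$. The two KL divergences are therefore equal.

**Part (a).** Fix $L,\gamma$ and work under $\mu^\star$ on this chain. We have $\xi_h=O(r)$ and $\mathbb E[e^{\xi_h}\mid\mathcal F_h]=1$, so $\mathbb E[\xi_h\mid\mathcal F_h]=O(r^2)$. By (15), $\mathbb E\sum\xi_h^2=t^2-2\mathbb E\sum v_h\xi_h=t^2+O(r^3)$. Thus
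$$\mathrm{KL}(\mu^\star\|\mu_q)=\sum_h\mathbb E(e^{\xi_h}-1-\xi_h)=t^2/2+O(r^3).$$

**Part (b).** The upper bound is (7). On the chain, $e^{e_h/2}=(1+e^{e_h})/(2\cosh(rx_h/2))$. Every state at depth $h$ therefore satisfies
$$\sum_a\sqrt{\pi_q(a\mid s)\pi^\star(a\mid s)}=\frac{\cosh(rw_h/2)}{\cosh(rx_h/2)}.$$
We have $rx_h\le rx_0\le t$, and $\tanh(y)/y$ decreases on $(0,\infty)$. Hence the affinity $\rho=\sum_u\sqrt{\mu_q(u)\mu^\star(u)}$ obeys
$$-\log\rho=\sum_h\int_{rw_h/2}^{rx_h/2}\tanh y\,dy\ge\frac{\tanh(t/2)}{t/2}\cdot\frac{t^2}8.$$
The inequality $\mathrm{TV}\ge1-\rho$ gives the exponential lower bound. That bound exceeds $0.3$ for $t\ge2$.

Next we show $\Theta_L(nr)\le n\Theta_L(r)$. Given an instance with residual at most $nr$, split the interpolation of Section A.2 into $n$ equal pieces. With reference $\pi_\theta$ and zero reward, the table $q_{\theta+1/n}-q_\theta$ has residual $d/n$, implemented policy $\pi_{\theta+1/n}$, and ideal policy $\pi_\theta$. The triangle inequality proves the claim.

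For $t\le1$, choose $n=\lceil2/t\rceil\le3/t$ to get $\Theta_L(r)\ge t/10$. Monotonicity in $r$ handles $t>1$.

**Part (c).** Fix $\gamma,t$, so that $r\asymp L^{-1/2}$. Expectations are under $\mu^\star$, and the estimates in Steps 1 and 2 are uniform over all instances.

*Step 1: quadratic variation.* Put $z_h=e_h-v_h$. Both $z_h$ and $v_h$ are $O(r)$. From (12) and $\mathbb E[e^{\xi_h}\mid\mathcal F_h]=1$, we get $\mathbb E[z_h\mid\mathcal F_h]=O(r^2/\alpha(s_h))=O(r^2)$. The predictable part of $\sum v_hz_h$ is thus $O(Lr^3)$, and its martingale part has variance $O(Lr^4)$. Both tend to zero. By Lemma A.1,
$$\sum\xi_h^2\le\sum z_h^2=\sum(e_h^2-v_h^2)-2\sum v_hz_h\le t^2+o_{\mathbb P}(1).\tag{16}$$
For the two-state chain, (15) gives $\sum\xi_h^2\to t^2$ in probability.

*Step 2: Gaussian smoothing.* Let $\varphi$ be bounded and 1-Lipschitz, and let $G$ be standard normal. Put $U(y,\sigma)=\mathbb E\varphi(y-\sigma/2+\sqrt\sigma G)$. Then $U_\sigma=(U_{yy}-U_y)/2$, and each derivative of $U$ is bounded when $\sigma$ is bounded away from zero.

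Fix $\eta>0$ and define
$$\Lambda_h=\sum_{i<h}\xi_i,\qquad \sigma_h=t^2+2\eta-\sum_{i<h}\xi_i^2.$$
For large $L$, Taylor expansion on $\{\sigma_h\ge\eta\}$ gives
$$U(\Lambda_{h+1},\sigma_{h+1})-U(\Lambda_h,\sigma_h)=U_y(\Lambda_h,\sigma_h)(e^{\xi_h}-1)+O_\eta(r^3).$$
The first term has conditional mean zero. Sum until depth $L$ or until $\sigma_h$ first falls below $\eta$. By (16), the latter event has probability $o(1)$. Since $Lr^3\to0$,
$$\mathbb E\big[U(\Lambda_L,\sigma_L);\ \sigma_L\ge\eta\big]=U(0,t^2+2\eta)+o(1).\tag{17}$$

*Step 3: the upper limit.* Take $\varphi(y)=\min\{1,e^y\}$, so that $\mathbb E\varphi(\Lambda_L)=1-\mathrm{TV}(\mu_q,\mu^\star)$. Jensen's inequality gives $U(y,\sigma)\le\varphi(y)$, and direct integration gives $U(0,\sigma)=2\Phi(-\sqrt\sigma/2)$. Letting $L\to\infty$ and then $\eta\downarrow0$ in (17) proves $\limsup\Theta_L\le2\Phi(t/2)-1$.

*Step 4: attainment.* On the two-state chain, $\sigma_L\to2\eta$ in probability. Also, $|U(y,\sigma)-\varphi(y)|\le\sigma/2+\sqrt\sigma$ for every test function in Step 2. Hence (17) shows that $\Lambda_L$ converges in law to $\mathcal N(-t^2/2,t^2)$. In particular, its TV attains the upper limit.

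For $z>0$, let $E_L=\{\Lambda_L\le-t^2/2-tz\}$. Then
$$\mu^\star(E_L)\to\Phi(-z),\qquad \mu_q(E_L)=\mathbb E[e^{\Lambda_L};E_L]\to\Phi(-z-t).$$
As $z\to\infty$, $\sqrt{-2\log\Phi(-z)}=z+o(1)$. No smaller multiple of $t$ can therefore be used in (6).

**Part (d).** Take temperature one and a uniform choice at the root between two paths of lengths $m$ and $L$. All later rows have one action. The first program reveals a uniformly random binary hypothesis, and the second reveals nothing. Their scores are $I_{\max}=\log2$ and $0$.

Use exact scores and $R^{\rm other}=-\lambda_II$, so the total reward is zero and $\pi^\star$ is uniform. Choose the table with residual $-r$ along the first path and $+r$ along the second. Then
$$\mathcal D(\pi^\star)-\mathcal D(\pi_q)=\frac{I_{\max}\gamma^{m-1}}2\tanh\frac{(S_m+S_L)r}2.$$
Neither policy depends on $\lambda_I$. As $\lambda_I\downarrow0$, we have $\pi^0\to\pi^\star$. Since $\mathcal D(\pi^0)\le B^\star\le\mathcal D(\pi^\star)$, also $B^\star\to\mathcal D(\pi^\star)$. Letting $r\downarrow0$ afterwards shows that any valid constant in (8) is at least $j(\gamma^m)k(\gamma^m)/4$.

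The parabola $jk$ has its vertex at $y_0=1-\gamma^L/2$. If $\gamma^L\ge2/3$, its maximum on $[\gamma^L,\gamma]$ is attained with $m=L$. If $\gamma^L\le2(1-\gamma)$, it is attained with $m=1$.

Otherwise $y_0\in(\gamma^L,\gamma)$ and $\gamma>2/3$. The nearest power of $\gamma$ satisfies $|\gamma^m/y_0-1|\le(1-\gamma)/(1+\gamma)$. Thus
$$\frac{j(\gamma^m)k(\gamma^m)}{4C_L}=1-\Big(\frac{\gamma^m}{y_0}-1\Big)^2\ge\frac{4\gamma}{(1+\gamma)^2}\ge\frac{24}{25}.$$

**Part (e).** Take zero reward and paths of length $L=4m$. Along a distinguished path $u$, each of the first $2m$ states offers "continue" and "exit" with equal reference probability. All other rows have one action. The temperature is $1$ at even depths and $\alpha_{\max}$ at odd depths.

Put $b=S_L/4$. Choose $\hat d$ so that, under the reference, the values $Q^{\hat d}$ of (continue, exit) are $(-b,b)$ at even depths and $(0,-2b)$ at odd depths. This is possible with $|\hat d|\le1$:

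- Along $u$, use $-(1-\gamma)b$ at even depths below $2m$ and zero elsewhere.
- An exit path from depth $h<2m$ can realize any value in $[-S_{L-h},S_{L-h}]\supseteq[-2b,2b]$.

Let $q$ have residual $r\hat d$. The advantages at the branching states of $u$ alternate between $-rb$ and $rb$. With $K_0=\log(1/\mu^\star(u))=2m\log2$, equation (13) gives $\log(1/\mu_q(u))=K_0+m\zeta/8+O(r^2)$. Therefore
$$\sqrt{2\log(1/\mu_q(u))}=\sqrt{2K_0}\Big(1+\frac{\zeta}{32\log2}\Big)+O(r^2).$$
By Lemma 3.5,
$$\frac{t}{\zeta\sqrt{2K_0}}\le\frac1{2(1-1/\alpha_{\max})\sqrt{S_L\log2}}.$$
Choose $L,\gamma$ so that the right side is below $1/(32\log2)-1/23>0$. For small $r$, the set $E=\{u\}$ then violates (6) with $\zeta/23$ in place of $\zeta$. □
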